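# A Sharp Sub-dataset Size Threshold for Efficient One-Round Combination in Sparse Logistic Regression with Normal Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the sub-datasets can be if a one-round divide-and-combine method is to keep Fisher efficiency. The model is logistic regression with $p$ independent standard normal covariates, $N\gg p$ observations and sub-datasets of size $n$. The coefficient vector has bounded norm and at most $s$ nonzero entries, where $s$ is at least a fixed power of $p$. Each site sends a message of size polynomial in $p$. The combined estimator is either asymptotically linear in the messages or, when $N$ exceeds a suitable power of $p$, an arbitrary function of their modular sum. If $n=O\{s\log(ep/s)\}$, every such method loses a constant fraction of efficiency in the worst case, even for one prespecified coefficient. If $n/\{s\log(ep/s)\}\to\infty$, a sum of $p+1$ numbers per site, computed using the known covariate distribution, is efficient however many sites there are. When $s=o(p)$ and the nonzero nuisance coefficients have a common magnitude, we also find the exact constant in the threshold.

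## 1. Introduction

In a divide-and-combine analysis, $K$ sites each reduce $n$ observations to a message, and a center turns the messages into an estimate. The messages are usually added. Multiplying normal confidence densities amounts to adding their natural parameters, and secure aggregation [3] reveals nothing but a sum. The aim is to match the precision of an analysis of all $N=Kn$ observations.

Tang, Zhou and Song [21] build each local confidence density from a bias-corrected lasso estimator and its information matrix. Their efficiency theorem assumes $p=O(n^\delta)$ with $\delta<1$, sparsity $s=o\{(n/p)^{1/2}/\log p\}$, and a limit on $K$. Their simulations show little loss even when $n$ is close to $p$, and they credit regularization for this. We ask how far sparsity can compensate for small sub-datasets, whichever regularizer and family of confidence densities are used.

Averages of debiased estimators allow $p>n$, but the guarantees in [2, 14] require $n$ to exceed $s^2$ by a factor that grows with $K$. When $n$ is proportional to $p$, particular averages are known to lose efficiency [7, 19]. This leaves open whether longer messages can recover the loss, such as the polynomial approximate sufficient statistics of [11] or the cubic expansions of [16]. Lower bounds based on the number of bits per site [1, 4] do not settle the question, because they give nothing once a message can hold the site's raw data. Dagan and Feldman [6] show that interaction is needed for learning under privacy or communication constraints. Their results concern worst-case distributions and users holding single observations.

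We work with sparse logistic regression under a standard normal design, with $s$ at least a power of $p$. For the two classes of combination rules defined in Section 2, we prove the following.

1. If $n=O\{s\log(ep/s)\}$, no message of polynomial size gives Fisher efficiency. The messages may be far longer than the raw sub-datasets.
2. If $n/\{s\log(ep/s)\}\to\infty$, then $p+1$ numbers per site suffice, using the known design distribution.
3. For $s=o(p)$ and nuisance coefficients of equal magnitude, the transition is at $n^*=s\log(p/s)/J(r)$. Here $J(r)$ is the mutual information between covariates and response at signal strength $r$.

To our knowledge, this is the first sharp threshold on the local sample size that holds for all summed messages of polynomial size.

Several ingredients are borrowed. Thresholds of the form $n^*$ are known for recovering a sparse vector from a single dataset [18, 20], and our decoder follows [20]. Hermite expansions and kernel norms give dimension lower bounds for linear methods in [8, 13]. Reducing a general summary to a linear one is a theme of [15], and we do so with dissociated sets [22]. We also use the van Trees argument [9], cross-fitting [5] and the linear estimator of [17]. The main new step applies the Hermite argument to the martingale innovations of a site's posterior distribution. This turns leftover entropy at one site into lost Fisher information at the center.

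Section 2 describes the model and the combination rules. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Sparse Logistic Regression on Distributed Data

### 2.1 Model and Efficiency

Let $\mu(t)=1/(1+e^{-t})$ and $f(y\mid t)=\mu(t)^y\{1-\mu(t)\}^{1-y}$ for $y\in\{0,1\}$. Note that $f(y\mid t)\ge e^{-|t|}/2$. Fix $r>0$ and $\gamma\in(0,1]$. We impose two conditions.

**(C1)** The sub-datasets $D_1,\dots,D_K$, $K\ge2$, each contain $n$ observations. The observations are independent, with $x\sim\mathcal N(0,I_p)$ and $y\mid x\sim f(\cdot\mid x^T\beta)$.

**(C2)** As $p\to\infty$, we have $N/p\to\infty$ and $p^\gamma\le s\le p$.

The first parameter space is
$$\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le r\}.$$
The second, $\Theta^\flat$, is used only when $s=o(p)$. It consists of all $\beta$ such that $\beta_1^2+\beta_2^2\le r^2/s$ and exactly $s$ of $\beta_3,\dots,\beta_p$ are nonzero, each equal to $\pm r/\sqrt s$.

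Let $Z$ be standard normal and let $\operatorname{ent}$ be the binary entropy function, in nats. Put
$$\iota(a)=E\mu'(aZ),\qquad J(a)=\log2-E\operatorname{ent}\{\mu(aZ)\},\qquad n^*=\frac{s\log(p/s)}{J(r)}.$$
The Fisher information per observation is $\mathcal I(\beta)=E\{\mu'(x^T\beta)xx^T\}$. Its eigenvalue is $E\{Z^2\mu'(\|\beta\|Z)\}$ along $\beta$, and $\iota(\|\beta\|)$ in every orthogonal direction.

Write $V(\beta)=\{\mathcal I(\beta)^{-1}\}_{11}$. We call $\hat\beta_1$ *Fisher efficient* on a parameter space if $\{N/V(\beta)\}^{1/2}(\hat\beta_1-\beta_1)$ converges to $\mathcal N(0,1)$ uniformly on that space. In that case the relative risk
$$\mathcal R=\lim_{A\to\infty}\liminf_{p\to\infty}\ \sup_\beta\ \frac{E_\beta\min\{N(\hat\beta_1-\beta_1)^2,A^2\}}{V(\beta)}$$
equals one.

### 2.2 Combination Rules

Site $k$ sends a message $U_k$, which is an arbitrary function of $D_k$. The function may differ between sites and may use private random bits, which we regard as part of $D_k$. Fix $\kappa>0$. We consider two types of rule.

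**(S) Summed messages.** The $U_k$ lie in a finite abelian group $\mathbb A$ with $\log_2|\mathbb A|\le p^\kappa$. The estimator is any function of $\sum_kU_k$, and $N\ge p^{6\kappa+35}$.

**(L) Asymptotically linear combination.** The $U_k$ lie in $\mathbb R^d$ with $d\le p^\kappa$. Uniformly in $\beta$,
$$\sqrt N(\hat\beta_1-\beta_1)=\xi+o_P(1),\qquad \xi=c_0(\beta)+\sum_{k=1}^Kc_k(\beta)^TU_k,$$
where the $c_k$ are arbitrary deterministic functions and $\xi^2$ is uniformly integrable.

Type (S) requires no regularity of the center. Type (L) requires nothing of $N$ beyond (C2).

### 2.3 Examples

**Example 1.** A product of normal confidence densities with centers $b_k$ and precision matrices $W_k$ depends only on the sum of the pairs $(W_k,W_kb_k)$. This covers the estimator of [21] under any penalty and any tuning. It is of type (S) when the entries have polynomially many bits and $N$ is large enough. It is of type (L), with $\kappa=2$, whenever the delta method applies to the ratio.

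**Example 2.** The same holds for polynomial approximations of any fixed degree to the local log-likelihoods [11, 16], with a larger $\kappa$. More generally, it holds for any exponential family of confidence densities with polynomially many parameters.

## 3. Limits of Combined Estimation and Inference

**Theorem 1.** *Assume (C1)–(C2), and let $\hat\beta_1$ be of type (S) or (L). Suppose that either*

*(i) the parameter space is $\Theta$ and $n\le\alpha s\log(ep/s)$ for a fixed $\alpha>0$; or*

*(ii) the parameter space is $\Theta^\flat$, $s=o(p)$, and $n\le(1-\epsilon)n^*$ for a fixed $\epsilon>0$.*

*Then $\mathcal R\ge1+c$, where $c>0$ depends only on $r,\gamma,\kappa$ and on $\alpha$ or $\epsilon$.*

The reason for the loss is that a site's score depends on the unknown $\beta$. Below the threshold, the site remains uncertain about a constant fraction of the signal. The center learns $\beta$ accurately, but only after the messages are fixed. A linear space of polynomial dimension cannot approximate the score across the values of $\beta$ that the site still finds plausible.

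We next construct a matching procedure. Let
$$G(b)=E\{x\mu(x^Tb)\}=\iota(\|b\|)\,b,$$
so that the derivative of $G$ is $\mathcal I$. The map $t\mapsto t\,\iota(\sqrt t)^2$ is smooth on $[0,\infty)$, with positive derivative $\iota(\sqrt t)E\{Z^2\mu'(\sqrt tZ)\}$. Hence there is a function $\chi$ on $\mathbb R$, bounded together with its first two derivatives, such that
$$b=\chi\{\|G(b)\|^2\}\,G(b)\qquad\text{for }\|b\|\le3r.$$

Each site divides its data into a fixed number $R$ of folds of nearly equal size. Let $\tilde\beta_i$ be a pilot estimate computed from the folds that do not contain observation $i$. The pilots are specified in the Appendix. The site computes
$$U_k=\sum_{i\in D_k}\big[x_i\{y_i-\mu(x_i^T\tilde\beta_i)\}+G(\tilde\beta_i)\big]$$
and sends the $p+1$ numbers $(U_k,\|U_k\|^2)$. From their sums the center forms
$$\bar U=\frac1N\sum_kU_k,\qquad \hat q=\frac{\|\sum_kU_k\|^2-\sum_k\|U_k\|^2}{N(N-n)},\qquad \hat\beta=\chi(\hat q)\,\bar U.\tag{1}$$

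**Theorem 2.** *Assume (C1)–(C2). Suppose that either*

*(i) the parameter space is $\Theta$ and $n/\{s\log(ep/s)\}\to\infty$; or*

*(ii) the parameter space is $\Theta^\flat$, $s=o(p)$, and $\liminf n/n^*>1$.*

*Then the pilots and $R$ can be chosen so that, uniformly in $\beta$ and in unit vectors $h$,*
$$\sqrt N\,h^T(\hat\beta-\beta)=N^{-1/2}h^T\mathcal I(\beta)^{-1}\sum_{i=1}^Nx_i\{y_i-\mu(x_i^T\beta)\}+o_P(1).$$
*The estimator $\hat\beta_1$ is of type (L) for every $\kappa>1$. It is unchanged to this order if the messages are sent as elements of a group with $\log|\mathbb A|=O(p\log N)$.*

Any fixed number of contrasts is therefore jointly asymptotically normal with the centralized covariance. The variance $h^T\mathcal I(\beta)^{-1}h$ is consistently estimated by $\chi(\hat q)+2\chi'(\hat q)(h^T\bar U)^2$. No upper limit is placed on $K$.

**Corollary 1.** *Assume (C1)–(C2) and fix $\kappa>1$. Among rules of type (L):*

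- *Fisher efficiency on $\Theta$ is attainable if and only if $n/\{s\log(ep/s)\}\to\infty$.*
- *For $s=o(p)$, Fisher efficiency on $\Theta^\flat$ is attainable if $\liminf n/n^*>1$, and is not attainable if $\limsup n/n^*<1$.*

*The same holds for type (S) when $N\ge p^{6\kappa+35}$ and $\log N=o(p^{\kappa-1})$.*

**Remark 1.** Some restriction on the center is necessary. Messages of polynomial length can contain all the raw data, and an unrestricted center could then compute the centralized estimator. Similarly, type (S) needs a lower bound on $N$, since a sum can carry a small dataset in separate slots. The exponent $6\kappa+35$ is not optimized.

**Remark 2.** Theorem 1 extends to unequal sizes, which [21] emphasizes. It suffices that the sites satisfying the size bound in (i) or (ii) hold a fixed positive fraction of the observations, with $c$ also depending on that fraction. In the proof, one restricts the sum $\Psi$ to those sites.

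**Remark 3.** Theorem 1 does not contradict [21], whose conditions place $n$ well above the threshold. It shows that no change of regularizer, tuning or polynomial-size confidence density, within types (S) and (L), can extend their efficiency conclusion to $n=O\{s\log(ep/s)\}$ for normal designs.

## 4. Discussion

In the model studied here, efficient one-round combination requires each site to be nearly able to estimate the whole coefficient vector by itself. Above the threshold, $p+1$ summed numbers suffice. Below it, no polynomial number does.

The thresholds are sharp, but the constant $c$ in Theorem 1 is not, and the proof gives a small value. Theorem 2 uses the known covariate distribution, so it does not extend the guarantees of the particular estimator in [21]. Its pilot is explicit and fast in case (i), but uses exhaustive search in case (ii). We do not treat other response distributions or sparsity below every power of $p$. Methods that broadcast a pooled pilot [10, 12] use a second round and fall outside the lower bound.

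## Appendix Proofs

Throughout, $p$ is large and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable. The positive constants $c,C,c_0,\dots$ depend only on the fixed quantities in the theorem being proved.

### Proof of Theorem 1

In both cases $n\le Cp$.

**Step 1. A prior that one site cannot resolve.** In case (i), put $m=s-2$, $v=\min(r^2/2,1/\alpha)$ and $\varrho^2=r^2-v$. In case (ii), put $m=s$, $v=r^2$ and $\varrho^2=r^2/s$.

Take $m$ disjoint blocks of $L=\lfloor(p-2)/m\rfloor$ coordinates from $\{3,\dots,p\}$. Independently for each block $j$, draw $\beta_{(j)}$ uniformly from the $2L$ vectors with a single nonzero entry $\pm\sqrt{v/m}$. Set the unused coordinates to zero. Finally let
$$(\beta_1,\beta_2)=\varrho(\sin\theta,\cos\theta).$$
Here $\theta$ is independent of the blocks, with density $w(\theta)=\delta_p^{-1}\cos^2\{\pi\theta/(2\delta_p)\}$ on $[-\delta_p,\delta_p]$, where $\delta_p=(N\varrho^2)^{-1/4}\to0$.

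This prior is supported on the parameter space, and $\|\beta\|=r_p$ is nonrandom with $r_p\to r$. Also $V(\beta)\to1/\iota(r)$ uniformly on its support. From now on, expectations include the prior.

Let $D$ be any set of at most $n$ observations. We claim that the conditional entropy satisfies
$$\operatorname{Ent}(\beta\mid\theta,D)\ge\delta\,m\log(2L)\tag{2}$$
for a constant $\delta>0$.

In case (i), the Kullback–Leibler divergence between $f(\cdot\mid t)$ and $f(\cdot\mid t')$ is at most $(t-t')^2/8$. Comparing with the model in which all blocks vanish gives $I(\beta;D\mid\theta)\le nv/8$. Since $2L\ge\max(2,p/s)$, we have $s\log(ep/s)\le4m\log(2L)$. Hence (2) holds with $\delta=1/2$.

In case (ii), each response has entropy at most $\log2$, so $I(\beta;D\mid\theta)\le nJ(r_p)$. Also $m\log(2L)\sim s\log(p/s)$. Hence (2) holds with $\delta=\epsilon/2$.

**Step 2. A function correlated with the residual.** Fix observation $i$ at site $k$. Denote it by $(x,y)$, and put $e=y-\mu(x^T\beta)$. Let $\mathcal G$ be generated by $\theta$, the rest of $D_k$, and any auxiliary variables independent of everything else. Let $\nu$ be the conditional law of $\beta$ given $\mathcal G$, which has finite support.

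Define the innovation vector $u=u(\beta)$ by
$$u_{(j)}=\beta_{(j)}-E\{\beta_{(j)}\mid\beta_{(1)},\dots,\beta_{(j-1)},\mathcal G\},$$
with zeros outside the blocks. Then $\|u_{(j)}\|^2\le4v/m$ and $\|u\|\le2r_p$.

Estimate $\beta_{(j)}$ by the possible value nearest to this conditional mean. Let $\bar P$ be the error probability, averaged over $j$. The chain rule, Fano's inequality, concavity and (2) give
$$\delta\le\operatorname{ent}(\bar P)/\log2+\bar P,$$
so $\bar P\ge c$. An error forces $\|u_{(j)}\|^2\ge v/(2m)$. Therefore
$$E(u^T\beta)=E\|u\|^2\ge v\bar P/2\ge2c_0$$
for some $c_0>0$.

Since $u^T\beta\le2r_p^2$, the event $\mathcal B=\{u^T\beta\ge c_0\}$ has probability at least $c$. On $\mathcal B$, both $\|u\|$ and the correlation $\varsigma=u^T\beta/(\|u\|r_p)$ are at least $c$.

For fixed $\beta'$, the quantity $u(\beta)^Tu(\beta')=\sum_ju_{(j)}(\beta)^Tu_{(j)}(\beta')$ is a sum of $m$ martingale differences under $\nu$. Each is bounded by $4v/m$. Azuma's inequality therefore gives, for each fixed integer $\ell$,
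$$\iint\{u(\beta)^Tu(\beta')\}^{2\ell}\,d\nu(\beta)\,d\nu(\beta')\le C_\ell\,s^{-\ell}.\tag{3}$$

Let $H_\ell$ be the orthonormal Hermite polynomials, and put $b_\ell(a)=E\{H_\ell(Z)\mu(aZ)\}$. Because $\mu$ is not a polynomial, we can fix $\ell\ge(\kappa+6)/\gamma$ with $b_\ell(r)\ne0$. Define
$$g=1_{\mathcal B}\,\frac{H_\ell(z_\beta)}{f(y\mid x^T\beta)},\qquad z_\beta=\frac{x^Tu(\beta)}{\|u(\beta)\|}.$$
The bound $1/f\le2e^{|x^T\beta|}$ shows that $Eg^4\le C$. Summing over $y$,
$$E(eg)=E\big[1_{\mathcal B}H_\ell(z_\beta)\{1-2\mu(x^T\beta)\}\big]=-2b_\ell(r_p)\,E(1_{\mathcal B}\varsigma^\ell).$$
Consequently,
$$|E(eg)|\ge c.\tag{4}$$

**Step 3. Near orthogonality to spaces of polynomial dimension.** Let $\varphi_1,\dots,\varphi_{d'}$ be $\mathcal G$-measurable random functions of $\beta$, with $d'\le p^\kappa+1$. Let $Q=\sum_a\lambda_a\varphi_a(\beta)$, where the coefficients $\lambda_a$ are determined by $(\mathcal G,x,y)$. We claim that
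$$|E(gQ)|\le Cp^{-1}\|Q\|_{L^2}.\tag{5}$$

We may assume that the $\varphi_a$ are orthonormal in $L^2(\nu)$. Define the event
$$\Omega=\Big\{\int\sum_a\varphi_a(\beta)^2\,1\{|x^T\beta|>\log p\}\,d\nu\le\tfrac12\Big\}.$$
Since $x$ is independent of $\mathcal G$, Markov's inequality gives
$$P(\Omega^c)\le4d'\exp\{-(\log p)^2/(2r_p^2)\}\le p^{-4}.$$
By Hölder's inequality, $\Omega^c$ contributes at most $Cp^{-1}\|Q\|_{L^2}$ to (5).

We have $f\ge1/(2p)$ wherever $|x^T\beta|\le\log p$. So on $\Omega$,
$$\int Q^2f(y\mid x^T\beta)\,d\nu\ge\|\lambda\|^2/(4p).$$
Put $\omega_a=\int1_{\mathcal B}H_\ell(z_\beta)\varphi_a(\beta)\,d\nu$. The factor $f$ in the law of $y$ cancels the denominator of $g$. Hence
$$|E(gQ1_\Omega)|=\Big|E\sum_{y=0}^11_\Omega\sum_a\lambda_a(x,y)\,\omega_a\Big|\le(4p)^{1/2}\|Q\|_{L^2}\Big(2E\sum_a\omega_a^2\Big)^{1/2}.$$

Let $T(\beta,\beta')=\sum_a\varphi_a(\beta)\varphi_a(\beta')$, so that $\iint T^2\,d\nu\,d\nu=d'$. Let $\rho(\beta,\beta')$ be the correlation between $z_\beta$ and $z_{\beta'}$. Averaging over $x$, and then using Cauchy–Schwarz and (3),
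$$E\Big(\sum_a\omega_a^2\,\Big|\,\mathcal G\Big)=\iint_{\mathcal B\times\mathcal B}T\rho^\ell\,d\nu\,d\nu\le C\sqrt{d'}\,s^{-\ell/2}\le Cp^{-3}.$$
This proves (5).

**Step 4. The score and a competing statistic.** Let $o=(\cos\theta,-\sin\theta,0,\dots,0)^T$. Then $o^T\beta=0$ and $\partial_\theta\beta=\varrho\,o$. Put $\zeta_{ki}=x_{ki}^To$.

The $\zeta_{ki}$ are independent standard normal variables. They are independent of $\beta$, the responses, and the vectors $x_{ki}-\zeta_{ki}o$. These latter variables determine every residual $e_{ki}$ and every function $g_{ki}$ from Step 2. Define
$$S=\sum_{k,i}\zeta_{ki}e_{ki},\qquad \Psi=\sum_{k,i}\operatorname{sgn}(\zeta_{ki})\,g_{ki}.$$
The score for $\theta$ is $\varrho S$.

Terms with different indices $(k,i)$ are orthogonal, so $\|\Psi\|_{L^2}\le C\sqrt N$ and
$$N^{-1}E(S-t\Psi)^2=\iota(r_p)-2t\sqrt{2/\pi}\,E(eg)+t^2Eg^2.$$
By (4), there are a bounded $t$ and a constant $c_1\in(0,\iota(r))$ such that
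$$N^{-1}E(S-t\Psi)^2\le\iota(r)-c_1.\tag{6}$$

Let $F$ be $\sqrt N(\hat\beta_1-\beta_1)$ clipped to $[-A,A]$. Steps 5 and 6 show that
$$\lim_{A\to\infty}\limsup_{p\to\infty}N^{-1/2}|E(F\Psi)|=0.\tag{7}$$

For a square-integrable $X$, write $\phi_k(X)=E(X\mid\beta,D_k)-E(X\mid\beta)$. The sites are independent given $\beta$, so
$$\sum_kE\phi_k(X)^2\le EX^2,\qquad E(X\Psi)=\sum_{k,i}E\{\phi_k(X)\operatorname{sgn}(\zeta_{ki})g_{ki}\}.\tag{8}$$

**Step 5. Rules of type (L).** Here
$$\phi_k(\xi)=c_k(\beta)^TU_k-E\{c_k(\beta)^TU_k\mid\beta\}.$$
Thus $\phi_k(\xi)\operatorname{sgn}(\zeta_{ki})$ has the form $Q$ of Step 3, with $d'=d+1$. By (5) and (8),
$$|E(\xi\Psi)|\le Cnp^{-1}\sqrt K\,\|\xi\|_{L^2}=o(\sqrt N).$$
Uniform integrability gives $\lim_{A\to\infty}\limsup_p\|F-\xi\|_{L^2}=0$. This proves (7).

**Step 6. Rules of type (S).** We show that $\phi_k(F)$ is approximately of the form required in Step 3.

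*Translations have little effect.* For each $k$, split the other sites into two groups. Let $P'$ and $P''$ be the laws, given $\beta$, of the two partial sums of messages. A subscript will denote translation in $\mathbb A$. Put $\bar P'=E(P'_{U_k}\mid\beta)$, and define $\bar P''$ likewise. For $a\in\mathbb A$, let
$$|a|=\|P'_a-P'\|_1+\|P''_a-P''\|_1,\qquad \tau(a)=\|P'_a-\bar P'\|_1+\|P''_a-\bar P''\|_1.$$
Then $|\cdot|$ is symmetric and subadditive, and $|a-b|\le\tau(a)+\tau(b)$. Put $\sigma_k^2=E\tau(U_k)^2$.

For any set $\mathcal K$ of sites, conditional independence gives
$$\sum_{k\in\mathcal K}I\Big(U_k;\sum_{l\in\mathcal K}U_l\,\Big|\,\beta\Big)\le\log|\mathbb A|.$$
Average this inequality over a uniformly random $\mathcal K$ and apply Pinsker's inequality. For uniformly random splits, the mean of $\sum_k\sigma_k^2$ is then at most $16\log|\mathbb A|$. We can therefore fix the splits so that
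$$\sum_k\sigma_k^2\le16p^\kappa.\tag{9}$$

*The conditional mean is almost additive.* Let $\Phi(a)$ be the mean of $F$ given $\beta$ when $U_k$ is replaced by $a$. Thus $\phi_k(F)=\Phi(U_k)-E(F\mid\beta)$.

For any $a_*\in\mathbb A$, put $\Delta(a)=\Phi(a_*+a)-\Phi(a_*)$. The expression $\Delta(a+b)-\Delta(a)-\Delta(b)$ is the integral of a function bounded by $A$ against $(P'_a-P')*(P''_b-P'')$. Its absolute value is therefore at most $A|a||b|$. By induction, for $\varepsilon_j\in\{0,\pm1\}$,
$$\Big|\Delta\Big(\sum_j\varepsilon_ja_j\Big)-\sum_j\varepsilon_j\Delta(a_j)\Big|\le A\Big(\sum_j|a_j|\Big)^2.\tag{10}$$

*A short list generates most messages.* Fix $i$ and put $M=\lceil p^{\kappa+4}\rceil$. Draw $M+1$ independent auxiliary observations, each with a standard normal covariate vector and an independent fair binary response. Include them in $\mathcal G$.

Substitute them in turn for observation $i$, and call the resulting messages $a_*,\,a_*+a_1,\dots,a_*+a_M$. Scan $a_1,\dots,a_M$ in order. Keep an element if it is not a $\{0,\pm1\}$-combination of those already kept.

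The kept elements have distinct subset sums, so there are at most $\log_2|\mathbb A|\le p^\kappa$ of them. The probability of keeping the $j$th element is nonincreasing in $j$. A further auxiliary draw would therefore be kept with probability at most $p^\kappa/M\le p^{-4}$.

Given $\beta$ and $\mathcal G$, the real observation has density $2f\le2$ with respect to the auxiliary law. Hence the event
$$\Gamma_1=\Big\{U_k-a_*=\sum_{j\text{ kept}}\varepsilon_ja_j\ \text{ for some }\varepsilon_j\in\{0,\pm1\}\Big\}$$
has probability at least $1-2p^{-4}$. This event and a choice of the $\varepsilon_j$ are determined by $(\mathcal G,x,y)$.

Changing measure and using Cauchy–Schwarz, the mean of $\tau$ at an auxiliary message is at most $\sigma_k\{E(2f)^{-2}\}^{1/2}\le C\sigma_k$. So $E|a_j|\le C\sigma_k$, and the event
$$\Gamma_2=\Big\{\sum_{j\le M}|a_j|\le p^4M\sigma_k\Big\}$$
has probability at least $1-Cp^{-4}$. This event is determined by $(\mathcal G,\beta)$.

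*Application of Step 3.* Set
$$Q=\operatorname{sgn}(\zeta_{ki})\,1_{\Gamma_1}1_{\Gamma_2}\Big\{\Phi(a_*)-E(F\mid\beta)+\sum_{j\text{ kept}}\varepsilon_j\Delta(a_j)\Big\}.$$
This has the form required in Step 3. The factor $1_{\Gamma_2}$ goes into the functions of $\beta$, and $\operatorname{sgn}(\zeta_{ki})1_{\Gamma_1}$ goes into the coefficients.

By (10), $Q$ differs from $\operatorname{sgn}(\zeta_{ki})\phi_k(F)1_{\Gamma_1\cap\Gamma_2}$ by at most $Ap^8M^2\sigma_k^2$. Apply (5) to $Q$, and Hölder's inequality on the complement of $\Gamma_1\cap\Gamma_2$. This gives
$$|E\{\phi_k(F)\operatorname{sgn}(\zeta_{ki})g_{ki}\}|\le Cp^{-1}\|\phi_k(F)\|_{L^2}+CAp^8M^2\sigma_k^2.$$
Summing over $k$ and $i$, and using (8) and (9),
$$|E(F\Psi)|\le CAnp^{-1}\sqrt K+CAp^{3\kappa+17}=o(\sqrt N).$$
This proves (7).

**Step 7. The information inequality.** Integration by parts in $\theta$ gives
$$E\{F(\varrho S+w'/w)\}=\varrho\sqrt N\,E\{1(|F|<A)\cos\theta\}.$$
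The term involving $w'/w$ is $O(A/\delta_p)=o(\varrho\sqrt N)$. Hence
$$N^{-1/2}E(FS)\ge1-A^{-2}EF^2-o(1).$$
On the other hand, (6) gives
$$N^{-1/2}E(FS)\le\{\iota(r)-c_1\}^{1/2}(EF^2)^{1/2}+|t|\,N^{-1/2}|E(F\Psi)|.$$
Let $p\to\infty$ and then $A\to\infty$, using (7). We obtain
$$\lim_{A\to\infty}\liminf_{p\to\infty}EF^2\ge\frac1{\iota(r)-c_1}.$$
Since $V(\beta)\to1/\iota(r)$ on the support of the prior, $\mathcal R\ge\iota(r)/\{\iota(r)-c_1\}>1$. ∎

### Proof of Theorem 2

**Step 1. Consistent pilots suffice.** Suppose that $E_\beta\|\tilde\beta_i-\beta\|^2\to0$ uniformly. Put $z=G(\beta)$, and write $U_k-nz=S_k+E_k$. Here $S_k$ is the local score vector and
$$E_k=\sum_{i\in D_k}\big[x_i\{\mu(x_i^T\beta)-\mu(x_i^T\tilde\beta_i)\}-G(\beta)+G(\tilde\beta_i)\big].$$

Given the other folds, the terms of one fold are independent and have mean zero. In a unit direction, each has variance at most $3\|\tilde\beta_i-\beta\|^2/16$. As $R$ is fixed, $E_k$ has mean zero and $\|\operatorname{cov}(E_k)\|=o(n)$. It follows that $\|\operatorname{cov}(U_k)\|\le Cn$. Moreover, uniformly in unit $h$,
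$$\sqrt N\,h^T(\bar U-z)-N^{-1/2}h^T\sum_kS_k\to0\quad\text{in }L^2.\tag{11}$$

Expanding (1),
$$\hat q=\|z\|^2+2z^T(\bar U-z)+\frac{\sum_{k\ne l}(U_k-nz)^T(U_l-nz)}{N(N-n)}.$$
The last term has mean zero and variance $O(p/N^2)=o(1/N)$.

Differentiating the identity that defines $\chi$ gives
$$\mathcal I(\beta)^{-1}=\chi(\|z\|^2)I_p+2\chi'(\|z\|^2)zz^T.$$
A Taylor expansion of $\chi(\hat q)$ therefore yields
$$h^T(\hat\beta-\beta)=h^T\mathcal I(\beta)^{-1}(\bar U-z)+o_P(N^{-1/2}).$$
Together with (11), this is the asserted expansion.

The leading term is linear in the messages. After scaling by $\sqrt N$, it is close in $L^2$ to a variable with bounded fourth moment, so the rule is of type (L). With probability tending to one, all sums are bounded by a fixed power of $N$. Rounding the entries to multiples of $N^{-3}$, and adding modulo a sufficiently large power of $N$, thus leaves the expansion unchanged.

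**Step 2. The pilot in case (i).** Take $R=2$. Let $\bar z$ be the average of $x_i(y_i-1/2)$ over the training fold, so that $E\bar z=z$. Let $\tilde z$ be a nearest point to $\bar z$ in
$$G(\Theta)=\{b:\|b\|_0\le s,\ \|b\|\le r\iota(r)\}.$$
It is obtained by keeping the $s$ entries of largest magnitude and shrinking if necessary. Then
$$\|\tilde z-z\|\le2\sup\{h^T(\bar z-z):\|h\|=1,\ \|h\|_0\le2s\}.$$

The summands are sub-Gaussian in every direction. A union bound over supports, and over a $1/2$-net of each unit sphere, gives
$$E\|\tilde z-z\|^2\le Cs\log(ep/s)/n\to0.$$
The map $G^{-1}$ is Lipschitz on the ball of radius $r\iota(r)$. We can therefore take $\tilde\beta=G^{-1}(\tilde z)$.

**Step 3. The pilot in case (ii).** Choose $\epsilon>0$ and $R$ so that every training set has at least $(1+2\epsilon)n^*$ observations. Use $n_1=\lceil(1+\epsilon)n^*\rceil$ of them to select a support. Put $\lambda=\log(p/s)$, which tends to infinity.

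A candidate $b$ has $s$ entries $\pm r/\sqrt s$ among coordinates $3,\dots,p$, and zeros elsewhere. For a subset $T$ of its support, define
$$\Lambda_T(b)=\sum_{i\le n_1}\log\frac{f(y_i\mid x_i^Tb)}{E_Zf\big(y_i\mid x_i^Tb_{T^c}+r\sqrt{|T|/s}\,Z\big)},$$
where $b_{T^c}$ is $b$ with the entries in $T$ set to zero. Accept $b$ if
$$\Lambda_T(b)\ge(1+\epsilon)|T|\lambda-s\lambda^{3/4}\quad\text{for every }T.$$

*The true candidate is accepted.* Let $b=(0,0,\beta_3,\dots,\beta_p)^T$. If $\beta_1=\beta_2=0$, each summand has mean $I(x_T;y\mid x_{T^c})$.

Order the $s$ independent, exchangeable contributions $x_jb_j$. The information in the next one, given its predecessors, is nondecreasing along this order. These $s$ informations add up to $J(r)$. The last $|T|$ of them therefore give
$$I(x_T;y\mid x_{T^c})\ge|T|J(r)/s.$$

By monotonicity of $f$, the denominator in $\Lambda_T$ is at least $f(y_i\mid x_i^Tb_{T^c})/2$. Each summand is thus bounded in absolute value by $C+|x_i^Tb|+|x_i^Tb_{T^c}|$. Allowing $\beta_1^2+\beta_2^2\le r^2/s$ changes its mean by $O(s^{-1/2})$. The total change is $O(\sqrt s\,\lambda)=o(s\lambda^{3/4})$.

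Bernstein's inequality and a union bound over $T$ now show that $b$ is rejected with probability at most $2^s\exp(-cs\lambda^{1/2})\to0$.

*Distant candidates are rejected.* Suppose that a candidate $b$ has a set $T$ of $l$ nonzero coordinates outside the true support. Those covariates are independent of the response and of the remaining covariates, so $E\exp\Lambda_T(b)=1$.

There are at most $4^s\binom pl\le\exp(l\lambda+3s)$ such candidates. Fix $\eta>0$. By Markov's inequality, the probability of accepting any candidate with $l\ge\eta s$ is at most
$$s\exp(-\epsilon\eta s\lambda+3s+s\lambda^{3/4})\to0.$$

Choose any accepted candidate, and use the empty support if there is none. The selected support misses $o_P(s)$ true coordinates, so $\beta$ has norm $o_P(1)$ outside it.

On the selected support, estimate $\beta$ by the average of $x_i(y_i-1/2)/\iota(r)$ over the remaining training observations. Their number is at least $\epsilon n^*-1\gg s$, and $\iota(\|\beta\|)\to\iota(r)$. The total error is therefore $o_P(1)$. Projecting onto the ball of radius $2r$ gives $E_\beta\|\tilde\beta-\beta\|^2\to0$ uniformly. ∎

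### Proof of Corollary 1

Sufficiency follows from Theorem 2 and the Berry–Esseen theorem. For necessity on $\Theta$, pass to a subsequence along which $n/\{s\log(ep/s)\}$ is bounded and apply Theorem 1(i). On $\Theta^\flat$, apply Theorem 1(ii). ∎

## References

[1] L. P. Barnes, A. Özgür, Minimax bounds for distributed logistic regression, arXiv:1910.01625 (2019).

[2] H. Battey, J. Fan, H. Liu, J. Lu, Z. Zhu, Distributed testing and estimation under sparse high dimensional models, Ann. Statist. 46 (2018).

[3] K. Bonawitz et al., Practical secure aggregation for privacy-preserving machine learning, ACM CCS (2017).

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, Communication lower bounds for statistical estimation problems via a distributed data processing inequality, STOC (2016).

[5] V. Chernozhukov et al., Double/debiased machine learning for treatment and structural parameters, Econom. J. 21 (2018).

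[6] Y. Dagan, V. Feldman, Interaction is necessary for distributed learning with privacy or communication constraints, STOC (2020).

[7] E. Dobriban, Y. Sheng, WONDER: Weighted one-shot distributed ridge regression in high dimensions, J. Mach. Learn. Res. 21 (2020).

[8] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Linearized two-layers neural networks in high dimension, Ann. Statist. 49 (2021).

[9] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).

[10] C. Huang, X. Huo, A distributed one-step estimator, Math. Program. 174 (2019).

[11] J. H. Huggins, R. P. Adams, T. Broderick, PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference, NeurIPS (2017).

[12] M. I. Jordan, J. D. Lee, Y. Yang, Communication-efficient distributed statistical inference, J. Amer. Statist. Assoc. 114 (2019).

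[13] P. Kamath, O. Montasser, N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, COLT (2020).

[14] J. D. Lee, Q. Liu, Y. Sun, J. E. Taylor, Communication-efficient sparse regression, J. Mach. Learn. Res. 18 (2017).

[15] Y. Li, H. L. Nguyen, D. P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, STOC (2014).

[16] L. Montagnani, A. C. C. Coolen, M. A. Jonker, An accurate and single-communication federated inference algorithm, arXiv:2608.27063 (2026).

[17] Y. Plan, R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach, IEEE Trans. Inform. Theory 59 (2013).

[18] G. Reeves, J. Xu, I. Zadik, The all-or-nothing phenomenon in sparse linear regression, COLT (2019).

[19] J. D. Rosenblatt, B. Nadler, On the optimality of averaging in distributed statistical learning, Inf. Inference 5 (2016).

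[20] J. Scarlett, V. Cevher, Limits on support recovery with probabilistic models: an information-theoretic framework, IEEE Trans. Inform. Theory 63 (2017).

[21] L. Tang, L. Zhou, P. X.-K. Song, Distributed simultaneous inference in generalized linear models via confidence distribution, J. Multivariate Anal. 176 (2020) 104567.

[22] T. Tao, V. Vu, Additive Combinatorics, Cambridge University Press (2006).
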